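\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\fp}{\mathfrak p}

\begin{document}

\title{\bf Linear approximation at infinity and global controllability of quasi-linear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study uniformly parabolic quasi-linear equations in divergence form, in any dimension, with a control acting in an arbitrary open set. The flux is strongly monotone in the gradient, and the lower order term grows at most linearly. We assume that, when the state and its gradient both exceed a large number $R$, the flux agrees with a constant-coefficient linear flux up to a relative error $c(\log R)^{-1/2}$, with $c$ below an explicit constant. We prove that the equation is then globally approximately controllable in every positive time, in the class of weak solutions. If it is also quadratically close to a linear heat equation near the zero state, then it is globally null controllable in every positive time, at a cost proportional to the norm of the initial datum. The diffusion may be anisotropic, and it need not be close to a linear one on bounded sets.

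The rate $(\log R)^{-1/2}$ is critical in dimension $n\ge2$. Whenever the control region is not dense, we construct a smooth flux, depending on space, time and the gradient, which satisfies the same bound with a larger dimensional constant, and for which both controllability properties fail in small time.
\end{abstract}

\medskip
\noindent{\bf Key Words}. Quasi-linear parabolic equation, global null controllability, approximate controllability, Carleman estimate

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59

\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\R^n$, $n\geq1$, whose boundary $\Gamma$ is of class $C^2$. We write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, and $\chi_\omega$ is the characteristic function of a non-empty open set $\omega\subset\Omega$. The control system studied in this paper is
\begin{equation}\label{eq}
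\left\{\begin{array}{ll}
y_t-\dv A(x,t,y,\nabla y)+f(x,t,y,\nabla y)=\chi_\omega u&\mbox{in }Q,\\[1mm]
y=0&\mbox{on }\Sigma,\\[1mm]
y(0)=y_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
with state $y$ and control $u$. The main example is $A=a(y,\nabla y)\nabla y$. It describes heat conduction in a body whose conductivity matrix $a=(a^{ij})$ depends on the temperature and its gradient.

For such equations, Kumar, Liu and Zhang \cite{KLZ} compared the null controllability problem with that of the linearization at zero. For small smooth data, they found null controls for the two systems whose difference is of second order in the data. Local null controllability itself goes back to \cite{Be,LZ}. Much less is known for large data and a prescribed time; for instance, \cite{FLTM} describes the global problem for the quasi-linear equation treated there as open and probably difficult.

Our aim is to find out when a linear approximation gives \emph{global} controllability. Large data require large controls, so the relevant linear model is the one seen at infinity. We determine the order of the rate at which the equation has to approach this model.

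We use the following assumptions, in which $0<\rho_0\le1\le\Lambda$ are constants.

\medskip
\noindent{\bf (H1)} The functions $A(x,t,s,\zeta)\in\R^n$ and $f(x,t,s,\zeta)\in\R$ are measurable in $(x,t)\in Q$ and continuous in $(s,\zeta)\in\R\times\R^n$. They satisfy $|A|\le\Lambda|\zeta|$, $|f|\le\Lambda(1+|s|+|\zeta|)$ and
\[
\big(A(x,t,s,\zeta)-A(x,t,s,\zeta')\big)\cdot(\zeta-\zeta')\ge\rho_0|\zeta-\zeta'|^2 .
\]

\noindent{\bf (H2)} There is a constant symmetric matrix $a_\infty$, with least eigenvalue $\nu>0$, such that
\[
\limsup_{R\to\infty}\ \varpi(R)\sqrt{\log R}<\frac\nu4,\qquad\mbox{where}\quad
\varpi(R)=\sup_{(x,t)\in Q,\ |s|\ge R,\ |\zeta|\ge R}\frac{|A(x,t,s,\zeta)-a_\infty\zeta|}{|\zeta|}.
\]

\noindent{\bf (H3)} There is a constant symmetric positive definite matrix $a_0$ such that
\[
|A(x,t,s,\zeta)-a_0\zeta|+|f(x,t,s,\zeta)|\le\Lambda(s^2+|\zeta|^2)\qquad\mbox{for }|s|+|\zeta|\le1 .
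\]

By a solution we mean a weak solution in
\[
\cW=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\subset C([0,T];L^2(\Omega)).
\]
Under (H1), a solution exists for all $y_0\in L^2(\Omega)$ and $u\in L^2(Q)$, by the theory of pseudo-monotone operators \cite{Li}. It is unique if, for example, $A$ is independent of $s$ and $f$ is uniformly Lipschitz in $(s,\zeta)$. We do not assume uniqueness, so our positive results provide a control together with a corresponding solution.

\begin{theorem}\label{T1}
Assume {\rm(H1)} and {\rm(H2)}. For all $y_0,y_1\in L^2(\Omega)$ and $\varepsilon>0$, there are a control $u\in L^2(Q)$ and a solution $y$ of \eqref{eq} such that $|y(T)-y_1|_{L^2(\Omega)}\le\varepsilon$.
\end{theorem}

\begin{theorem}\label{T2}
Assume {\rm(H1)--(H3)}. There is a constant $C$ such that, for every $y_0\in L^2(\Omega)$, there are a control $u\in L^2(Q)$ and a solution $y$ of \eqref{eq} with
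\[
y(T)=0\qquad\mbox{and}\qquad |u|_{L^2(Q)}+|y|_{\cW}\le C|y_0|_{L^2(\Omega)} .
\]
\end{theorem}

There is no restriction on $T$, $n$ or $\omega$. With $f=0$, both theorems apply to $A=a(y)\nabla y$ for every symmetric, uniformly positive definite $C^1$ matrix such that
\[
a(s)=a_\infty+o\big((\log|s|)^{-1/2}\big)\qquad\mbox{as }|s|\to\infty .
\]
They also apply to the anisotropic Carreau-type laws $A=a_\infty\zeta+(1+b\zeta\cdot\zeta)^{(p-2)/2}b\zeta$, where $1\le p<2$ and $b$ is any symmetric non-negative matrix.

The next result shows that the constant $1/4$ in (H2) cannot be replaced by a large one. In particular, the exponent $1/2$ cannot be lowered.

\begin{theorem}\label{T3}
For each $n\ge2$ there is $K=K(n)$ with the following property. Suppose that $\Omega\setminus\overline\omega\ne\emptyset$, and let $\delta\in(0,1/2)$. Then there are $T_0>0$, $y_0\in C_0^\infty(\Omega)$ and a $C^\infty$ flux $A=A(x,t,\zeta)$ on $\R^n\times\R\times\R^n$ satisfying
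\[
|\nabla_\zeta A-I|\le\delta,\qquad A=\zeta\ \mbox{ for }|\zeta|\le2,\qquad
|A-\zeta|\le\frac{K|\zeta|}{\sqrt{\log|\zeta|}}\ \mbox{ for }|\zeta|\ge2,
\]
such that, for every $T\le T_0$ and every $u\in L^2(Q)$, the unique solution of \eqref{eq} with $f=0$ satisfies $|y(T)|_{L^2(\Omega)}\ge1/2$.
\end{theorem}

The equation in Theorem \ref{T3} satisfies (H1) and (H3). Its linear approximation, both at zero and at infinity, is the heat equation.

We now compare these results with earlier work. For semi-linear equations, global controllability is known for Lipschitz nonlinearities \cite{FPZ,FI,IY} and under logarithmic growth conditions \cite{FZ,LB}; see \cite{S1,S2} for recent progress on the exponent. There the principal part is fixed, and Carleman estimates absorb the nonlinearity as a lower order term. For nonlinear diffusion, the closest work that we know is that of D\'iaz and Ramos \cite{DR}. They obtained approximate controllability of $y_t-\Delta\varphi(y)=\chi_\omega u$, in a Sobolev space of negative order, for functions $\varphi$ that are essentially linear at infinity; in particular, $\varphi$ differs from a linear function by a bounded one. C\^indea and Lacour \cite{CL} studied global approximate null controllability for scalar gradient-dependent diffusion, and null controllability for a class containing some singular $p$-Laplace equations. Theorems \ref{T1} and \ref{T2} allow matrix coefficients that depend on both $y$ and $\nabla y$ and are only measurable in $(x,t)$. The difference $A-a_\infty\zeta$ is of top order and may grow almost linearly.

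The proofs rest on two ideas.

\smallskip
{\it Controlling first at large amplitude.} A Carleman estimate with parameter $\gamma$ absorbs a rough perturbation of the principal part of size about $\gamma^{-1/2}$. This suffices while the state is very large, but a trajectory going to zero must cross the range where the equation is far from linear. We use the control during a short initial interval, at large amplitude, to prepare a fast free decay. The decay is described by the weight $e^{h}$ with $h=(\mu+\kappa(T-t))^2$. This weight tolerates perturbations of size about $h^{-1/2}$, \emph{whatever the speed $\kappa$ is}. As a result, we can prescribe arbitrarily many Fourier coefficients of $y(T)$ while keeping $y(T)$ in a fixed ball of $L^2(\Omega)$. Convex weights in time are classical in backward uniqueness and unique continuation \cite{LM,KT}. We add such a weight to the weight of Fursikov and Imanuvilov \cite{FI}.

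\smallskip
{\it Preventing fast decay.} For Theorem \ref{T3}, we make the nonlinear term positively correlated with a family of approximate solutions of the adjoint heat equation. This forces three-cylinder inequalities on all solutions. Taken together, they show that a large solution needs a fixed time to decay, however large the control is. Testing against approximate adjoint solutions is the idea of H\"ormander's non-solvability argument \cite{Ho}. Waves of slowly changing frequency appear in the examples of Pli\'s \cite{Pl} and Meshkov \cite{Me}; the latter was applied to observability in \cite{DZZ}.

\smallskip
Combining Theorem \ref{T2} with the time-splitting argument of \cite{KLZ}, we obtain a large-data counterpart of the approximation theorem of that paper. Consider the linear system
\begin{equation}\label{lin}
w_t-\dv(a_\infty\nabla w)=\chi_\omega v\ \mbox{ in }Q,\qquad w=0\ \mbox{ on }\Sigma,\qquad w(0)=y_0 .
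\end{equation}

\begin{corollary}\label{C1}
Assume {\rm(H1)--(H3)} and $|f|\le\Lambda(1+|s|+|\zeta|)/\sqrt{\log(2+|s|+|\zeta|)}$. There is a constant $C$ such that, whenever $R=|y_0|_{L^2(\Omega)}\ge2$, there are controls $u,v$ of norm at most $CR$ in $L^2(Q)$, and solutions $y,w$ of \eqref{eq} and \eqref{lin}, with $y(T)=w(T)=0$ and
\[
|u-v|_{L^2(Q)}+|y-w|_{\cW}\le\frac{CR}{\sqrt{\log R}} .
\]
\end{corollary}

Section \ref{S2} contains the Carleman estimate and the linear control result that follows from it. Theorem \ref{T1} is proved in Section \ref{S3}, Theorem \ref{T2} and Corollary \ref{C1} in Section \ref{S4}, and Theorem \ref{T3} in Section \ref{S5}. We omit $dx\,dt$ in integrals, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$.

\section{A Carleman estimate for the linear heat equation}\label{S2}

For $\bF\in L^2(Q)^n$, $F_0\in L^2(Q)$ and $p_T\in L^2(\Omega)$, let $p\in\cW$ solve
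\begin{equation}\label{adj}
-p_t-\Delta p=F_0-\dv\bF\ \mbox{ in }Q,\qquad p=0\ \mbox{ on }\Sigma,\qquad p(T)=p_T .
\end{equation}
In this section we assume $T\le1/2$. We start from the Carleman estimate of Imanuvilov and Yamamoto \cite{IY}, with the dependence on the time interval given in \cite[Lemma 2.1]{FG}. We fix both of its large parameters.

\begin{lemma}\label{IY}
There are $\alpha\in C^2(\overline\Omega)$ with $\alpha\ge1$, and $C_*\ge1$, depending only on $\Omega$ and $\omega$, such that the following holds. If $0<2\tau\le T$ and $\gamma(t)=C_*/(t(2\tau-t))$, then every solution of \eqref{adj} satisfies
\[
\int_0^{2\tau}\!\!\!\int_\Omega e^{-2\gamma\alpha}\big(\gamma|\nabla p|^2+\gamma^3p^2\big)
\le C_*\int_0^{2\tau}\!\!\!\int_\Omega e^{-2\gamma\alpha}\big(\chi_\omega\gamma^3p^2+F_0^2+\gamma^2|\bF|^2\big).
\]
\end{lemma}

Fix $\mu\ge1$ and put $\tau=T/(100C_*)$. For a parameter $\kappa\ge\mu/T$, define
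\[
\ell(t)=\frac\mu\kappa+T-\max\{t,\tau\},\qquad h(t)=\kappa^2\ell(t)^2 .
\]
Then $\ell\le2T\le1$ and $h\ge h(T)=\mu^2\ge1$. Our weights are
\[
\theta_1=e^{h},\qquad
\theta_2=\begin{cases}De^{h(0)}\gamma e^{-\gamma\alpha},&0<t<2\tau,\\0,&\mbox{otherwise},\end{cases}
\qquad\theta=(\theta_1^2+\theta_2^2)^{1/2},
\]
where the constant $D$ will be chosen independently of $\kappa$. Products of $\theta_2$ with powers of $\gamma$ are also extended by zero. Let $(\lambda_j,e_j)$ be the Dirichlet eigenpairs of $-\Delta$, with $(e_j)$ orthonormal. Let $\Pi_\kappa$ be the orthogonal projection onto the span of the $e_j$ with $\lambda_j\le2\kappa\mu$. In Sections \ref{S2} and \ref{S3}, \emph{the constants $C$ are independent of $\kappa$}.

For a weight $w$ and a solution of \eqref{adj}, set
\[
I(w)=\int_Qw^2\Big(\frac{|\nabla p|^2}{h}+\frac{p^2}{\ell}\Big),\qquad J(w)=\int_Qw^2\big(|\bF|^2+\ell F_0^2\big),
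\]
\[
O=\int_Q\chi_\omega\gamma\theta_2^2p^2,\qquad B_T=e^{2\mu^2}|p_T-\Pi_\kappa p_T|^2_{L^2(\Omega)} .
\]

\begin{proposition}\label{Car}
There are $D$ and $\kappa_0$ such that, for $\kappa\ge\kappa_0$, every solution of \eqref{adj} satisfies
\begin{align}
I(\theta)&\le10\,\big(J(\theta)+O+B_T\big),\label{car1}\\
e^{2h(0)}|p(0)|^2_{L^2(\Omega)}+|p_T|_{L^2(\Omega)}^2&\le C\,\big(J(\theta)+O+B_T\big).\label{car2}
\end{align}
Moreover,
\begin{equation}\label{wt}
\gamma\theta_2^2\le\min\{h\theta^2,Ce^{2h(0)}\},\qquad|\nabla\theta|\le Ch\theta,\qquad|\theta_t|\le Ch^2\theta/\ell .
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1.} {\it The weight $\theta_1$.} On $(\tau,T)$, put $k=-h'=2h/\ell$. Then $k'=-k^2/(2h)$ and $k(T)=2\kappa\mu$. For each $j$, let
\[
q_j=e^h(p,e_j),\qquad r_j=e^h\int_\Omega(F_0e_j+\bF\cdot\nabla e_j),\qquad m=\frac{\lambda_j-k}{\lambda_j+k}\in(-1,1).
\]
Equation \eqref{adj} gives $-q_j'+(\lambda_j-k)q_j=r_j$. Hence
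\[
\frac{r_j^2}{\lambda_j+k}\ge(\lambda_j+k)m^2q_j^2-m(q_j^2)',\qquad\mbox{and}\qquad
m'=(\lambda_j+k)\frac{(1+m)(1-m)^2}{8h}.
\]
We have $h\ge1$ and $8m^2+(1+m)(1-m)^2\ge1-m+6m^2\ge8/9$. An integration by parts therefore yields
\[
\frac19\int_\tau^T\frac{\lambda_j+k}{h}q_j^2\le\int_\tau^T\frac{r_j^2}{\lambda_j+k}+m(T)q_j(T)^2+q_j(\tau)^2 .
\]
Here $m(T)\le0$ if $\lambda_j\le2\kappa\mu$. By duality,
$\sum_jr_j^2/(\lambda_j+k)\le\theta_1^2\int_\Omega(|\bF|^2+F_0^2/k)$.
We sum over $j$ and use $k/h\ge1/\ell$ and $1/k\le\ell$ to get
\begin{equation}\label{s1}
\frac19I(\theta_1\chi_{(\tau,T)})\le J(\theta_1\chi_{(\tau,T)})+B_T+e^{2h(0)}|p(\tau)|^2_{L^2(\Omega)} .
\end{equation}

On $(0,\tau)$, the functions $h$ and $\ell$ are constant and $\ell\ge2\tau$. The energy identity gives
\begin{equation}\label{en}
\max\Big\{\sup_{t\le\tau}|p(t)|^2_{L^2(\Omega)},\ \int_0^\tau\!\!\int_\Omega|\nabla p|^2\Big\}
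\le2|p(\tau)|^2_{L^2(\Omega)}+2\int_0^\tau\!\!\int_\Omega\big(|\bF|^2+2\tau F_0^2\big).
\end{equation}
Together with \eqref{s1}, this implies
\begin{equation}\label{s2}
I(\theta_1)\le9\big(J(\theta_1)+B_T+2e^{2h(0)}|p(\tau)|^2_{L^2(\Omega)}\big).
\end{equation}

{\bf Step 2.} {\it The choice of $D$ and $\kappa_0$.} The energy estimate also gives
\[
|p(\tau)|^2_{L^2(\Omega)}\le C(\tau)\int_\tau^{3\tau/2}\!\!\!\int_\Omega\big(p^2+|\bF|^2+F_0^2\big).
\]
On this interval $T/2\le\ell\le1$, and $\gamma e^{-\gamma\alpha}$ has a positive lower bound independent of $\kappa$. We can therefore fix $D$, independent of $\kappa$, so that
\begin{equation}\label{junc}
2e^{2h(0)}|p(\tau)|^2_{L^2(\Omega)}\le10^{-3}\big(I(\theta)+J(\theta)\big).
\end{equation}
We claim that, for large $\kappa$ and each $t\in(0,2\tau)$,
\begin{equation}\label{alt}
\mbox{either}\quad C_*\gamma\le h,\qquad\mbox{or}\quad\gamma\theta_2\le\theta_1\ \mbox{ in }\Omega .
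\end{equation}
Indeed, $\ell\ge T/2$ and $\ell(0)-\ell\le\tau$ on $(0,2\tau)$, so $h(0)-h\le5\tau h/T=h/(20C_*)$. If $h<C_*\gamma$, then $\gamma\theta_2/\theta_1\le D\gamma^2e^{-\gamma/2}$ and $\gamma\ge\kappa^2T^2/(4C_*)$. This proves \eqref{alt}.

In both cases of \eqref{alt} we have $\gamma\theta_2\le h\theta$. The bounds \eqref{wt} follow, since $|\gamma'|\le\gamma^2$, $|h'|\le2h/\ell$, and $\gamma^3e^{-2\gamma}$ is bounded.

\smallskip
{\bf Step 3.} {\it The weight $\theta_2$.} On $(0,2\tau)$ we have $\gamma/C_*\ge\tau^{-2}\ge1/\ell$ and $\gamma\ge10$. Multiplying the inequality of Lemma \ref{IY} by $D^2e^{2h(0)}/C_*$, we obtain
\[
\int_Q\theta_2^2\Big(\frac{|\nabla p|^2}{C_*\gamma}+\frac{p^2}\ell\Big)\le O+J(\theta_2).
\]
By \eqref{alt}, it follows that $I(\theta_2)\le O+J(\theta_2)+10^{-2}I(\theta_1)$. With \eqref{s2} and \eqref{junc}, this gives
\[
I(\theta)=I(\theta_1)+I(\theta_2)\le9.1\big(J(\theta)+O+B_T\big)+10^{-2}I(\theta),
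\]
and \eqref{car1} follows.

The bound for $p(0)$ in \eqref{car2} follows from \eqref{en}, \eqref{junc} and \eqref{car1}. For $p_T$, we write the energy identity on $(t,T)$ and average over $t\in(T-1/\kappa,T)$:
\[
|p_T|^2_{L^2(\Omega)}\le C\int_{T-1/\kappa}^T\int_\Omega\big(\kappa p^2+|\nabla p|^2+|\bF|^2+F_0^2/\kappa\big).
\]
Since $\mu\le\kappa\ell\le\mu+1$ on this interval, the right-hand side is at most $C(I(\theta)+J(\theta))$.
\end{proof}

We now apply the weighted duality method of \cite{FI} to the system
\begin{equation}\label{src}
z_t-\Delta z=\dv\bG+g+\chi_\omega u\ \mbox{ in }Q,\qquad z=0\ \mbox{ on }\Sigma,\qquad z(0)=y_0 .
\end{equation}

\begin{corollary}\label{Lin}
Let $\kappa\ge\kappa_0$ and $y_0,y_1\in L^2(\Omega)$. There is a continuous affine map $(\bG,g)\mapsto u$ from $L^2(Q)^{n+1}$ to $L^2(Q)$ such that the solution of \eqref{src} satisfies $\Pi_\kappa(z(T)-y_1)=0$ and
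\begin{equation}\label{linest}
\int_Q\theta^{-2}\Big(|\nabla z|^2+\frac{z^2}\ell+\frac{u^2}h\Big)\le\mathcal M^2,\qquad
|z(T)-y_1|_{L^2(\Omega)}+e^{-h(0)}|u|_{L^2(Q)}\le C\mathcal M,
\end{equation}
where
\[
\mathcal M=\Big(10\int_Q\theta^{-2}\big(h|\bG|^2+\ell g^2\big)\Big)^{1/2}+C\big(e^{-h(0)}|y_0|_{L^2(\Omega)}+|y_1|_{L^2(\Omega)}\big).
\]
\end{corollary}

\begin{proof}
To the data $(\bF,F_0,p_T)$ of \eqref{adj}, associate the vector
\[
X=\big(\theta\bF,\ \theta\sqrt\ell F_0,\ \chi_\omega\sqrt\gamma\,\theta_2p,\ e^{\mu^2}(p_T-\Pi_\kappa p_T)\big)\in L^2(Q)^{n+2}\times\ker\Pi_\kappa
\]
and the number $L=\int_Q(gp-\bG\cdot\nabla p)+(y_0,p(0))-(y_1,p_T)$. Proposition \ref{Car} gives $|L|\le\mathcal M|X|$. Hence there is a unique $V=(\mathbf V,V_0,U,V_T)$ in the closure of the space of these vectors such that $L=\langle V,X\rangle$ for all data. It satisfies $|V|\le\mathcal M$, and it is a continuous affine function of $(\bG,g)$.

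Set $u=-\chi_\omega\sqrt\gamma\,\theta_2U$. The duality between \eqref{src} and \eqref{adj} reads
\[
L=(z(T)-y_1,p_T)+\int_Q\big(zF_0+\nabla z\cdot\bF-\chi_\omega up\big).
\]
Since $(\bF,F_0,p_T)$ is arbitrary, we get $\nabla z=\theta\mathbf V$, $z=\theta\sqrt\ell\,V_0$ and $z(T)-y_1=e^{\mu^2}V_T$. The assertions now follow from the first inequality in \eqref{wt}.
\end{proof}

\section{The direct method for global approximate controllability}\label{S3}

Under the change of variables $x'=a_\infty^{-1/2}x$, the gradient becomes $\zeta'=a_\infty^{1/2}\zeta$ and the flux becomes $A'=a_\infty^{-1/2}A$. Thus
$|A'-\zeta'|/|\zeta'|\le\nu^{-1}|A-a_\infty\zeta|/|\zeta|$.
Assumptions (H1) and (H3) are preserved, with other constants. In Sections \ref{S3} and \ref{S4} we may therefore assume that $a_\infty=I$ and $\nu=1$. We fix $\mu\ge1$ so that
\begin{equation}\label{mu}
\varpi(R)^2\log R\le1/16\qquad\mbox{for all }R\ge e^{4\mu^2/5}.
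\end{equation}
We do not display the arguments $(x,t)$ of $A$ and $f$.

\begin{proposition}\label{Main}
Assume {\rm(H1)}, {\rm(H2)} and $T\le T_1:=10^{-5}\Lambda^{-2}$. For each $y_1\in L^2(\Omega)$ there is a constant $B$ with the following property. If $\kappa\ge\kappa_0$ and $|y_0|_{L^2(\Omega)}\le e^{h(0)}$, then there are a control $u$ and a solution $y$ of \eqref{eq} such that
\[
\Pi_\kappa(y(T)-y_1)=0,\qquad|y(T)|_{L^2(\Omega)}\le B,\qquad|u|_{L^2(Q)}\le Be^{h(0)} .
\]
The constant $B$ is independent of $\kappa$ and $y_0$.
\end{proposition}

\begin{proof}
{\bf Step 1.} {\it A compact map.} For $\sigma\in[0,1]$, the flux $A_\sigma=(1-\sigma)\zeta+\sigma A$ satisfies (H1) with the same constants. Given $(\bG,g)\in L^2(Q)^{n+1}$, let $u$ and $z$ be as in Corollary \ref{Lin}. Let $y\in\cW$ be the unique solution of the monotone problem
\[
y_t-\dv A_\sigma(z,\nabla y)=g+\chi_\omega u,\qquad y(0)=y_0,
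\]
and put
\[
\mathcal T_\sigma(\bG,g)=\sigma\big(A(z,\nabla y)-\nabla y,\ -f(z,\nabla y)\big).
\]

Suppose that $\sigma_i\to\sigma$ and that $(\bG_i,g_i)\to(\bG,g)$ weakly. Then $u_i\to u$ weakly. By the Aubin--Lions lemma, $z_i\to z$ strongly in $L^2(Q)$, and $(y_i)$, being bounded in $\cW$, is precompact in $L^2(Q)$. Monotonicity gives
\begin{align*}
\rho_0\int_Q|\nabla(y_i-y)|^2\le{}&\int_Q\big(A_\sigma(z,\nabla y)-A_{\sigma_i}(z_i,\nabla y)\big)\cdot\nabla(y_i-y)\\
&+\int_Q\big(g_i-g+\chi_\omega(u_i-u)\big)(y_i-y).
\end{align*}
The first integral on the right tends to zero by dominated convergence. The second tends to zero by weak convergence and precompactness. Hence $\mathcal T_{\sigma_i}(\bG_i,g_i)\to\mathcal T_\sigma(\bG,g)$ strongly. Thus $\mathcal T$ is continuous and compact, and $\mathcal T_0=0$.

At a fixed point of $\mathcal T_\sigma$, the function $y$ solves \eqref{src}. Therefore $y=z$, and
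\begin{equation}\label{sig}
y_t-\dv A_\sigma(y,\nabla y)+\sigma f(y,\nabla y)=\chi_\omega u .
\end{equation}
By the Leray--Schauder theorem \cite[Theorem 11.6]{GT}, $\mathcal T_1$ has a fixed point if all these fixed points form a bounded set. For such a fixed point, let
\[
\cN^2=\int_Q\theta^{-2}\Big(|\nabla y|^2+\frac{y^2}\ell+\frac{u^2}h\Big).
\]
This is finite, and $\cN\le\mathcal M$. We shall prove that $\mathcal M\le C$, uniformly in $\sigma$, $\kappa$ and $y_0$. Since $\theta$ is bounded for fixed $\kappa$, this bounds the fixed points. The proposition then follows from Corollary \ref{Lin}.

\smallskip
{\bf Step 2.} {\it Absorbing the nonlinearity.} Put $M(t)=e^{4h(t)/5}$. By the definition of $\varpi$,
\begin{equation}\label{split}
|\bG|\le\varpi(M)|\nabla y|+2\Lambda M+2\Lambda|\nabla y|\chi_{\{|y|<M\}} .
\end{equation}
By \eqref{mu}, $10h\,\varpi(M)^2\le25/32<0.9^2$. Also $hM^2\theta^{-2}\le C$. Since $\ell\le2T\le2T_1$,
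\[
\Big(10\int_Q\theta^{-2}\ell g^2\Big)^{1/2}\le C+2\Lambda\sqrt{20T}\,\cN\le C+0.05\,\cN .
\]
Consequently,
\begin{equation}\label{abs}
\cN\le\mathcal M\le0.95\,\cN+C+C\sqrt Y,\qquad\mbox{where }\ Y=\int_Q\rho|\nabla y|^2\chi_{\{|y|<M\}},\quad\rho=h\theta^{-2}.
\end{equation}

{\bf Step 3.} {\it The set where the state is not large.} We estimate $Y$ by a truncation, as in \cite{BG}. Let
\[
S(s,M)=\int_0^s\max\{-M,\min\{M,r\}\}\,dr .
\]
Then $0\le S\le M|s|$, $|S_s|\le M$ and $|S_M|\le|s|$. The functions $\rho$ and $M$ are Lipschitz, so we may test \eqref{sig} with $\rho S_s(y,M)$. Dropping the non-negative term at $t=T$, we find
\begin{equation}\label{trunc}
\rho_0Y\le\int_\Omega\rho(0)M(0)|y_0|+\int_Q\Big[\big(M|\rho_t|+\rho|M'|\big)|y|+\Lambda M|\nabla\rho||\nabla y|+\rho M\big(|f|+|u|\big)\Big].
\end{equation}
The first integral is at most $Ch(0)e^{-h(0)/5}\le C$. By \eqref{wt},
\[
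M|\rho_t|+\rho|M'|\le Ch^2\rho M/\ell,\qquad|\nabla\rho|\le Ch\rho,\qquad\rho M\le he^{-h/5}\theta^{-1}.
\]
The second integrand in \eqref{trunc} is therefore at most
\[
C\,\frac{h^3e^{-h/5}}{\sqrt\ell}\ \theta^{-1}\Big(1+\frac{|y|}{\sqrt\ell}+|\nabla y|+\frac{|u|}{\sqrt h}\Big).
\]
On $(\tau,T)$ we have $dt/\ell=-dh/(2h)$, and on $(0,\tau)$ we have $\ell\ge\tau$. Hence
$\int_0^Th^6e^{-2h/5}\ell^{-1}dt\le C$,
uniformly in $\kappa$. The Cauchy--Schwarz inequality gives $Y\le C(1+\cN)$. Inserting this in \eqref{abs}, we obtain $\cN\le C$, and then $\mathcal M\le C$.
\end{proof}

A short free evolution turns this weak approximation into a strong one.

\begin{lemma}\label{ws}
Assume {\rm(H1)}. Let $0\le t_0<t_1\le T$, $y_1\in L^2(\Omega)$ and $B,\varepsilon>0$. There is $\kappa_1$ such that, for $\kappa\ge\kappa_1$, every solution on $(t_0,t_1)$ with $u=0$, $|y(t_0)|_{L^2(\Omega)}\le B$ and $\Pi_\kappa(y(t_0)-y_1)=0$ satisfies
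$\min_{t_0\le t\le t_1}|y(t)-y_1|_{L^2(\Omega)}\le\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\kappa\to\infty$. By the energy estimate it is bounded in the space $\cW$ over $(t_0,t_1)$. A subsequence converges to some $y^*$, weakly in that space and strongly in $L^2(\Omega\times(t_0,t_1))$. Then $y^*(t_0)=y_1$, while $|y^*(t)-y_1|_{L^2(\Omega)}\ge\varepsilon$ for almost every $t$. This contradicts $y^*\in C([t_0,t_1];L^2(\Omega))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By density we may assume that $y_1\in H^1_0(\Omega)$. On any interval where $u=0$, testing the equation with $y-y_1$ and using Gronwall's inequality gives
\begin{equation}\label{stay}
|y(t')-y_1|^2_{L^2(\Omega)}\le C_1\big(|y(t)-y_1|^2_{L^2(\Omega)}+t'-t\big),\qquad t\le t',
\end{equation}
where $C_1$ depends on $y_1$ but not on the solution.

Let $\eta=\min\{\varepsilon^2,T/2,T_1\}$, and take $u=0$ on $(0,T-2\eta)$. On $(T-2\eta,T-\eta)$ apply Proposition \ref{Main}; its condition on the initial datum holds for all large $\kappa$. On $(T-\eta,T)$ take $u=0$ again. Since $B$ is independent of $\kappa$, we may choose $\kappa$ so large that Lemma \ref{ws} applies on the last interval. Then \eqref{stay} gives $|y(T)-y_1|^2_{L^2(\Omega)}\le2C_1\varepsilon^2$. As $\varepsilon$ is arbitrary, the theorem follows.
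\end{proof}

\section{Time splitting and global null controllability}\label{S4}

We need local null controllability for weak solutions with $L^2$ data. The proof below iterates the comparison of two systems under the same control, which was used in \cite{KLZ}. Iterations of this kind are standard; see \cite{Ma}.

\begin{lemma}\label{loc}
Assume {\rm(H1)} and {\rm(H3)}. There are $r_*,C>0$ such that every state of norm $r\le r_*$ in $L^2(\Omega)$, given at a time $t_0\le T/2$, can be steered to zero at time $T$ by a control of $L^2$ norm at most $Cr$.
\end{lemma}

\begin{proof}
The assumptions imply
$|A-a_0\zeta|+|f|\le C\min\{|s|+|\zeta|,\ s^2+|\zeta|^2\}$
for all $(s,\zeta)$. In particular, zero is a solution, and the energy estimate has no additive constant.

Consider an interval of length $d\le1$ and an initial state of norm $r\in(0,1]$. There is a control of norm at most $e^{C/d}r$, supported in the first half of the interval, such that the solution $w$ of $w_t-\dv(a_0\nabla w)=\chi_\omega u$ vanishes on the second half \cite{FI,FG}. Let $y$ solve the nonlinear equation with the same control and initial state. Its energy norm is at most $\varrho=e^{C/d}r$, after increasing $C$. Hence $A-a_0\nabla y$ and $f$ have $L^1$ norms at most $C\varrho^2$.

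Let $P_\lambda$, $\lambda\ge1$, be the spectral projection of $-\dv(a_0\nabla)$ onto the eigenvalues up to $\lambda$. The number of these eigenvalues, and the $W^{1,\infty}$ norms of the normalized eigenfunctions, grow at most polynomially in $\lambda$. Testing the equation for $y-w$ with these eigenfunctions, we get
\[
|P_\lambda(y-w)(t)|_{L^2(\Omega)}\le C\lambda^m\varrho^2
\]
for some $m=m(n)\ge1$. At some time $t$ in the second half, $|\nabla y(t)|_{L^2(\Omega)}\le C\varrho/\sqrt d$. Therefore
\[
|y(t)|_{L^2(\Omega)}\le C\lambda^m\varrho^2+C\varrho/\sqrt{d\lambda}.
\]
Take $\lambda=r^{-1/(2m)}$ and $q=1+1/(4m)$. At the end of the interval, the norm of $y$ is then at most $e^{C/d}r^q$.

Repeat this on consecutive intervals of lengths $d_i=cq^{-i/2}$, $i\ge0$, where $c\le1$ is chosen so that $\sum d_i\le T/2$. Put $C_2=\exp\big(\sum_iC/(d_iq^{i+1})\big)<\infty$. If $r\le r_*:=1/(2C_2)$, the successive norms satisfy $r_i\le(C_2r)^{q^i}$, by induction. Thus $r_i\to0$ and $\sum e^{C/d_i}r_i\le Cr$. We concatenate the controls and the solutions, and extend them by zero.
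\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{loc}, we may assume that $|y_0|_{L^2(\Omega)}>r_*$. Let $\eta=\min\{T/4,T_1\}$. Take $B$ from Proposition \ref{Main} on $(0,\eta)$, with $y_1=0$. Then take $\kappa_1\ge\kappa_0$ from Lemma \ref{ws} on $(\eta,2\eta)$, with $\varepsilon=r_*$. Neither constant depends on $y_0$.

Choose the least $\kappa\ge\kappa_1$ for which $e^{h(0)}\ge|y_0|_{L^2(\Omega)}$. As $h(0)$ is continuous and increasing in $\kappa$,
\[
e^{h(0)}\le\max\{C,|y_0|_{L^2(\Omega)}\}\le C|y_0|_{L^2(\Omega)} .
\]
The control of Proposition \ref{Main}, followed by the zero control, brings the state into the ball of radius $r_*$ at some time $t_0\le T/2$. From that time on we use Lemma \ref{loc}. The resulting control has norm at most $C|y_0|_{L^2(\Omega)}$, and the bound on $y$ follows from the energy estimate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
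Choose $v$, supported in $t\le T/2$ and of norm at most $CR$, so that $w=0$ for $t\ge T/2$. On $(0,T/2)$ take $u=v$. On that interval $|y|_\cW\le CR$.

Let $M=\sqrt R$. Inequality \eqref{trunc}, with this constant $M$ and with $\rho=1$, gives $\int|\nabla y|^2\chi_{\{|y|<M\}}\le CMR$. By \eqref{split} and the assumption on $f$,
\[
|A-\nabla y|_{L^2}+|f|_{L^2}\le C\Big(\frac R{\sqrt{\log M}}+M+\sqrt{MR}\Big)\le\frac{CR}{\sqrt{\log R}},
\]
where the norms are taken over $\Omega\times(0,T/2)$. The linear energy estimate gives the same bound for $y-w$ on $(0,T/2)$, and hence for $y(T/2)$. It remains to apply Theorem \ref{T2} on $(T/2,T)$.
\end{proof}

\section{Optimality of the logarithmic rate}\label{S5}

We first show that the gradient of an almost caloric function is detected on any set that is thick at every time.

\begin{lemma}\label{samp}
Let $P=(0,1)^{n+1}$, $P^*=(-1,2)^{n+1}$ and $\varepsilon,c_0\in(0,1)$. There is $\delta_0>0$ with the following property. Suppose that $y,\nabla y\in L^2(P^*)$ and that $y_t-\Delta y=\dv\bG$ in $P^*$, with $|\bG|\le\delta_0|\nabla y|$. If $E\subset P$ is measurable and each of its time slices has measure at least $c_0$, then
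\[
|\nabla y|_{L^2(P)}\le\delta_0^{-1}|\nabla y|_{L^1(E)}+\varepsilon|\nabla y|_{L^2(P^*)} .
\]
\end{lemma}

\begin{proof}
Suppose that $(y_i,\bG_i,E_i)$ is a counterexample for $\delta_0=1/i$, normalized by $|\nabla y_i|_{L^2(P^*)}=1$. Let $v_i$ solve the same linear equation in $P^*$ with zero initial and boundary data. Then $\nabla v_i\to0$ in $L^2(P^*)$. The fields $\nabla(y_i-v_i)$ are caloric and bounded in $L^2(P^*)$. Along a subsequence, $\nabla y_i$ therefore converges in $L^2(P)$ to a caloric field $\mathbf V$, and $\chi_{E_i}$ converges weakly-$*$ to some $e\ge0$. We have
\[
|\mathbf V|_{L^2(P)}\ge\varepsilon,\qquad\int_Pe|\mathbf V|=0,\qquad\int e(x,t)\,dx\ge c_0\quad\mbox{for almost every }t\in(0,1).
\]
So, for almost every $t$, the real analytic field $\mathbf V(\cdot,t)$ vanishes on a set of positive measure. Hence $\mathbf V=0$ in $P$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
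After a translation, $\overline{B(0,r)}\subset\Omega\setminus\overline\omega$ for some $r>0$. In this proof, $c$ and $C$ depend only on $n$. The constant $K\ge1$ is chosen in Step 3. The integer $j_0$ is chosen last, sufficiently large in terms of $n,r,\delta$ and $K$.

\smallskip
{\bf Step 1.} {\it Scales and weights.} Let $\eta=1/100$. Fix smooth functions $g_1$ on $[-1,3]$ and $g_2$ on $\R$ such that
\[
g_1<0,\qquad g_1'>0,\qquad g_1(-\eta)=-2,\qquad g_1(0)=-1/8,
\]
\[
g_2'\ge0,\qquad g_2=0\ \mbox{ on }(-\infty,\eta],\qquad g_2=2\ \mbox{ on }[1/8,\infty).
\]
Choose $L\ge1$ with $g_1'\ge1/L$. For $j\ge j_0$ and $l\in\mathbb Z$, set
\[
h_j=2^j,\qquad k_j=4^j,\qquad\tau_j=L8^{-j},\qquad B_j=B(0,r-2^{-j}),\qquad t_{j,l}=l\eta\tau_j .
\]
We call $j$ the level. For a pair $(j,l)$ with $j>j_0$, we write $h=h_j$ and $k=k_j$, and we use the coordinates
\[
X=2^j(|x|-r)+1,\qquad s=(t-t_{j,l})/\tau_j .
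\]
The balls $B_{j-1}$, $B_j$ and $B_{j+1}$ are given by $X<-1$, $X<0$ and $X<1/2$, respectively. Define
\[
\cR=\cR_{j,l}=\{-2\eta\le s\le2,\ X+s\le1/4\},\qquad\phi=\phi_{j,l}=h\big(g_1(s)-g_2(X+s)\big).
\]
For $-1\le s\le3$, the function $\phi$ is negative. It is smooth, since it is independent of $x$ for $|x|\le r/2$. It satisfies
\begin{equation}\label{phi1}
\frac{|\nabla\phi|}k+\frac{|\phi_t|}{k^2}\le C,\qquad
\frac{|\nabla^2\phi|}{k^2}+\frac{|\nabla\phi_t|}{k^3}+\frac{|\phi_{tt}|}{k^4}\le\frac Ch,
\end{equation}
and
\begin{equation}\label{phi2}
|\nabla\phi|^2+\phi_t=k^2\Big((g_2')^2+\frac{g_1'-g_2'}L\Big)\ge\frac{3k^2}{4L^2}.
\end{equation}

{\bf Step 2.} {\it Wave packets and the flux.} Tile $\R^n\times\R$ by closed boxes of side $\sqrt{h_j}/k_j$ in space and length $\sqrt{h_j}/k_j^2$ in time. We call them the \emph{blocks} of level $j$. A \emph{packet} is a triple $\fp=(j,l,D)$, where $j>j_0$ and $D$ is a block of level $j$ meeting $\cR_{j,l}$. We write $2D$ and $3D$ for the concentric dilates of $D$. On $3D$, both $X$ and $s$ vary by at most $Ch^{-1/2}$.

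Call two distinct packets adjacent if their levels differ by at most $8$ and their tripled blocks meet. The number of packets adjacent to a given one is bounded in terms of $n$. Hence there is $m=m(n)$ for which we can assign colors $i(\fp)\in\{1,\dots,m\}$ so that adjacent packets have different colors.

Let $\Gamma_0=6\cdot4^8L$. For a packet $\fp=(j,l,D)$, let $(x_D,t_D)$ be the center of $D$. Evaluating the derivatives of $\phi=\phi_{j,l}$ at this point, put
\[
b_\fp=k\Gamma_0^{-i(\fp)},\qquad b'_\fp=\big(|\nabla\phi|^2+\phi_t-b_\fp^2\big)^{1/2},\qquad
\xi_\fp=\nabla\phi+\sqrt{-1}\,(b_\fp,b'_\fp,0,\dots,0)\in\mathbb C^n .
\]
This is where $n\ge2$ is used. By \eqref{phi1} and \eqref{phi2}, $b_\fp'$ is real, $|\xi_\fp|\le Ck$, and the second component satisfies $|\xi_{\fp,2}|\ge ck$. The frequencies $b_\fp$ of two adjacent packets differ by a factor of at least $6$. Define
\[
w_\fp(x,t)=\exp\big(\phi(x_D,t_D)+\xi_\fp\cdot(x-x_D)-(\xi_\fp\cdot\xi_\fp)(t-t_D)\big),
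\]
where the dot product is complex bilinear. Then $(\partial_t+\Delta)w_\fp=0$. The real part of the exponent is the first order Taylor polynomial of $\phi$ at $(x_D,t_D)$. So \eqref{phi1} gives
\begin{equation}\label{size}
ce^\phi\le|w_\fp|\le Ce^\phi\qquad\mbox{in }2D .
\end{equation}
Let $\psi_\fp$ be the imaginary part of the exponent. It is affine, and $\partial_{x_1}\psi_\fp=b_\fp$.

By rescaling two fixed functions, choose $\chi_\fp,\tilde\chi_\fp\in C_0^\infty(2D;[0,1])$ with $\chi_\fp=1$ on $D$ and $\tilde\chi_\fp=1$ on the support of $\chi_\fp$. Let $\beta\in C^\infty(\R;[0,1])$ equal $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. For integers $q\ge j_0$, set
\[
\beta_q(x,t)=\prod_{\fp=(j,l,D):\ |j-q|\le2}\big(1-\tilde\chi_\fp\,\beta(\cos\psi_\fp)\big).
\]
The product is locally finite, so $\beta_q$ is smooth, with values in $[0,1]$. For a packet $\fp$ of level $j$,
\begin{equation}\label{pos}
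|j-q|\le2\ \mbox{ and }\ \beta_q\chi_\fp>0\qquad\Longrightarrow\qquad\cos\psi_\fp\ge1/4 .
\end{equation}
Choose $\rho\in C_0^\infty((-1,1);[0,1])$ with $\sum_{q\in\mathbb Z}\rho(\cdot-q)=1$. Put $N=0$ for $|\zeta|\le2$, and otherwise
\[
N(x,t,\zeta)=\frac{K|\zeta|}{\sqrt{\log|\zeta|}}\sum_{q\ge j_0}\rho\big(\log_2\log|\zeta|-q\big)\beta_q(x,t).
\]
Our flux is
\[
A(x,t,\zeta)=\zeta+N(x,t,\zeta)\mathbf e_2,\qquad\mathbf e_2=(0,1,0,\dots,0).
\]
It is smooth, and $|\nabla_\zeta N|\le CK2^{-j_0/2}$. For large $j_0$ it has the three properties listed in the theorem. In particular, $0\le N\le|\zeta|/2$.

We also need a finer tiling. Let $H=4^5\pi\Gamma_0^m$. The \emph{cells} of level $j$ are the boxes of a grid with side $H/k_j$ in space and length $H^2/k_j^2$ in time. For large $j_0$, they are much smaller than the blocks of the levels $j'$ with $|j'-j|\le4$. Let
\[
E_j=\{(x,t):\ \beta_q(x,t)=1\ \mbox{ for }j-1\le q\le j+2\}.
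\]
We claim that \emph{$E_j$ fills at least a proportion $1/H$ of every time slice of every cell $P$ of level $j$}.

Consider the packets of levels within $4$ of $j$ whose doubled blocks meet $P$. They are pairwise adjacent. Their frequencies $b^{(1)}<b^{(2)}<\cdots$ thus satisfy $b^{(i+1)}\ge6b^{(i)}$, and they lie in $[4\pi k_j/H,k_j]$. A segment parallel to the $x_1$ axis, of length at least $4\pi/b^{(i)}$, contains a segment of length $2\pi/(3b^{(i)})$ on which the corresponding $\cos\psi_\fp$ is at least $1/2$. Moreover, $2\pi/(3b^{(i)})\ge4\pi/b^{(i+1)}$. By induction, every segment crossing $P$ in the $x_1$ direction contains a segment of length at least $1/k_j$ on which all these cosines are at least $1/2$. That segment lies in $E_j$, which proves the claim.

\smallskip
{\bf Step 3.} {\it A three-cylinder inequality.} Fix $j>j_0$ and $l\in\mathbb Z$. Let $y$ be a weak solution of
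\begin{equation}\label{bad}
y_t-\Delta y=\partial_{x_2}N(x,t,\nabla y)
\end{equation}
in $B_{j+1}\times\{s>-3\eta\}$, and assume that
\begin{equation}\label{hyp}
|\nabla y|_{L^2(B_{j+1}\times\{s>-3\eta\})}\le e^{2h},\qquad|\nabla y|_{L^2(B_{j-1}\times\{s>3/2\})}\le e^{h/2}.
\end{equation}
We shall prove that
\begin{equation}\label{three}
|\nabla y|_{L^2(B_j\times\{0<s<\eta\})}\le e^{3h/4}.
\end{equation}

In this step, sums and unions over packets involve only the packets $(j,l,D)$ with these values of $j$ and $l$. Let $\mathcal C_0$ be the set of cells of level $j$ contained in $\cR$. Let $\mathcal C_1$ be the set of the other cells of level $j$ that meet $\bigcup2D$. Denote the union of all these cells by $\cR^+$. For large $j_0$, we have $|\cR^+|\le1$ and $\cR^+\subset B_{j+1}\times\{-3\eta<s<3\}$. Also, each cell touching a cell of $\mathcal C_0$ belongs to $\mathcal C_0\cup\mathcal C_1$. Set
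\[
S_i=\sum_{P\in\mathcal C_i}|P|^{1/2}\Big(\sup_Pe^\phi\Big)|\nabla y|_{L^2(P)},\qquad i=0,1 .
\]
A cell of $\mathcal C_1$ contains a point where $s<-2\eta$, or $X+s>1/4$, or $s>2$. In the first two cases $\phi\le-2h$ on the cell. In the third case the cell lies in $B_{j-1}\times\{s>3/2\}$. By \eqref{hyp} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Sone}
S_1\le1+e^{h/2}.
\end{equation}

Apply Lemma \ref{samp}, after parabolic rescaling and with $c_0=1/H$, to each $P\in\mathcal C_0$. By \eqref{phi1}, $e^\phi$ varies by a bounded factor on the tripled cell. We can therefore fix $\varepsilon$, and then $\delta_0$, depending only on $n$, so that summation gives
\begin{equation}\label{Szero}
S_0\le C\int_{E_j\cap\cR}e^\phi|\nabla y|+\frac14(S_0+S_1).
\end{equation}
The required bound $N\le\delta_0|\zeta|$ holds when $j_0$ is large in terms of $K$.

To estimate the integral in \eqref{Szero}, introduce
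\[
\Phi=\sum_\fp\chi_\fp\operatorname{Re}\big(\xi_{\fp,2}^{-2}w_\fp\big),\qquad\Psi=\sum_\fp\chi_\fp\operatorname{Re}w_\fp .
\]
The doubled blocks have bounded overlap, and
\[
|\nabla\chi_\fp|\le Ck/\sqrt h,\qquad|\nabla^2\chi_\fp|+|\partial_t\chi_\fp|\le Ck^2/\sqrt h .
\]
Using $(\partial_t+\Delta)w_\fp=0$ and \eqref{size}, we get
\[
|\Phi_t+\Delta\Phi|+|\partial_{x_2}^2\Phi-\Psi|\le Ch^{-1/2}e^\phi\chi_{\cR^+}.
\]
Testing \eqref{bad} with $\partial_{x_2}\Phi$ gives $\int N\partial_{x_2}^2\Phi=-\int y_{x_2}(\Phi_t+\Delta\Phi)$, where $N=N(x,t,\nabla y)$. Hence
\begin{equation}\label{up}
\int_{\cR^+}N\Psi\le Ch^{-1/2}\int_{\cR^+}e^\phi|\nabla y|\le Ch^{-1/2}(S_0+S_1).
\end{equation}

Let $Z=\{(x,t)\in\cR^+:\ e^{h/2}\le|\nabla y|\le e^{4h}\}$. On $Z$, only the indices $j-1\le q\le j+2$ contribute to $N$. By \eqref{pos} and \eqref{size},
\begin{equation}\label{low}
N\Psi\ge\frac N4\sum_\fp\chi_\fp|w_\fp|\ge cKh^{-1/2}e^\phi|\nabla y|\,\chi_{E_j\cap\cR}\qquad\mbox{on }Z .
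\end{equation}
Outside $Z$ we use $|N\Psi|\le C|\nabla y|$ and $e^\phi\le1$. By \eqref{hyp},
\[
\int_{\cR^+\setminus Z}|\nabla y|\le e^{h/2}+e^{-4h}\int_{\cR^+}|\nabla y|^2\le2e^{h/2}.
\]
Combining this with \eqref{up} and \eqref{low}, we obtain
\[
\int_{E_j\cap\cR}e^\phi|\nabla y|\le\frac CK(S_0+S_1)+C\sqrt h\,e^{h/2}.
\]
We now fix $K=K(n)$ so large that this inequality and \eqref{Szero} give
\[
S_0\le\frac12(S_0+S_1)+C\sqrt h\,e^{h/2}.
\]
By \eqref{Sone}, $S_0\le C\sqrt h\,e^{h/2}$. The set $B_j\times\{0<s<\eta\}$ is covered by cells of $\mathcal C_0$, and $\phi\ge-h/8$ on this set. The left-hand side of \eqref{three} is therefore at most
\[
Ck^{(n+2)/2}e^{h/8}S_0\le Ch^{n+3}e^{5h/8}.
\]
This proves \eqref{three} for large $j_0$.

\smallskip
{\bf Step 4.} {\it The minimal time.} Let $T_0=\tau_{j_0+1}/2$. We may assume that $T_0<1/4$.

Let $(\lambda_1,e_1)$ be the first Dirichlet eigenpair of $\Omega$. Let $Y_R$ solve \eqref{bad} in $\Omega\times(-1,0)$, with zero boundary values and $Y_R(-1)=Re_1$. Since $N=o(|\zeta|)$ as $|\zeta|\to\infty$, uniformly in $(x,t)$, the energy estimate shows that
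\[
Y_R/R\to e^{-\lambda_1(t+1)}e_1\quad\mbox{in }L^2(-1,0;H^1_0(\Omega))\quad\mbox{as }R\to\infty .
\]
The function $e_1$ is not constant on any ball. So we can fix $R$ such that
\begin{equation}\label{big}
|\nabla Y_R|_{L^2(B_{j_0+1}\times(-T_0,0))}>e^{h_{j_0+1}} .
\end{equation}

Suppose that, for some $T\le T_0$, a control steers $Y_R(0)$ to a state with $|y(T)|_{L^2(\Omega)}\le1$. Extend $y$ by $Y_R$ for $t<0$, and by the uncontrolled solution for $t>T$. Then $y$ solves \eqref{bad} in $B(0,r)\times(-1,\infty)$, and $\int_T^\infty\!\int_\Omega|\nabla y|^2\le1$. For $j\ge j_0$, let
\[
t_j^*=\min\big\{t\ge-1:\ |\nabla y|_{L^2(B_j\times(t,\infty))}\le e^{h_j}\big\}.
\]
Then $t_j^*\le T$. Since $\nabla y\in L^2(\Omega\times(-1,\infty))$, we have $t_j^*=-1$ for all large $j$. We claim that
\begin{equation}\label{rec}
t_j^*\le\max\{t_{j+1}^*+4\eta\tau_j,\ t^*_{j-1}-\tau_j\}\qquad\mbox{for all }j>j_0 .
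\end{equation}
Let $\bar t$ be the right-hand side; we may assume that $\bar t<T$. The interval $(\bar t,T)$ is covered by at most $C8^j$ intervals $[t_{j,l},t_{j,l+1}]$ with $t_{j,l}>\bar t-\eta\tau_j$. For each of them,
\[
t_{j,l}-3\eta\tau_j\ge t_{j+1}^*\qquad\mbox{and}\qquad t_{j,l}+\tfrac32\tau_j\ge t^*_{j-1},
\]
so \eqref{hyp} holds. By \eqref{three},
\[
\int_{\bar t}^\infty\!\!\int_{B_j}|\nabla y|^2\le C8^je^{3h_j/2}+1\le e^{2h_j},
\]
which proves \eqref{rec}.

By \eqref{big}, $t^*_{j_0+1}>-T_0\ge t^*_{j_0}-\tau_{j_0+1}$. Whenever $t_j^*>t_{j-1}^*-\tau_j$, inequality \eqref{rec} and $4\eta<1/8$ give
\[
t_{j+1}^*\ge t_j^*-4\eta\tau_j>t_j^*-\tau_{j+1}.
\]
By induction, $t_j^*>-T_0-\sum_{i\ge j_0+2}\tau_i>-1$ for every $j>j_0$. This is a contradiction.

Hence every controlled solution starting from $Y_R(0)$ satisfies $|y(T)|_{L^2(\Omega)}>1$ for all $T\le T_0$. Finally, choose $y_0\in C_0^\infty(\Omega)$ with $|y_0-Y_R(0)|_{L^2(\Omega)}\le1/2$. Since $A$ is monotone, the $L^2$ distance between two solutions with the same control does not increase. So this $y_0$ has the required property, and Theorem \ref{T3} is proved.
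\end{proof}

\begin{remark}
The flux just constructed has the form $a(x,t,\zeta)\zeta$, with the smooth symmetric matrix
\[
a=I+N|\zeta|^{-2}\big(\mathbf e_2\otimes\zeta+\zeta\otimes\mathbf e_2-\zeta_2I\big),\qquad|a-I|\le\delta .
\]
The construction uses the dependence on $(x,t)$. It does not decide whether a rate is necessary when $A$ is independent of $(x,t)$, or when $n=1$. For $n\ge2$, the best constant in {\rm(H2)} lies between $1/4$ and $K(n)$; we have not determined its value.
\end{remark}

\end{document}
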